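# A Short Proof of the Convergence Theorems for Geoffrion Proper Solutions with a Preset Trade-off Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shukla, Dutta, Deb and Kesarwani proved that, for a fixed trade-off bound, the sets of approximate Geoffrion proper solutions shrink to the set of exact ones with the same bound. For a closed feasible set and continuous criteria, they also proved that limits of approximate solutions are exact as the error vanishes. We give a short, self-contained proof of both theorems. The definition amounts to one scalar inequality whose left side is continuous and monotone, and both theorems follow from these two properties. The same inequality proves their companion theorem: without a preset bound, for criteria bounded below and componentwise positive errors, the approximate sets shrink only to the weak Pareto set. When that set is nonempty, we replace boundedness by a necessary and sufficient condition.

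**Keywords:** Geoffrion proper optimality; approximate solutions; bounded trade-offs; Hurwicz criterion

**AMS Subject Classification:** 90C29; 90C26

## 1. Introduction

Let $X\subseteq\mathbb R^n$ and $f=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$. This note concerns the multicriteria problem

$$\min f(x)\quad\text{subject to } x\in X.$$

Nothing is assumed about $f$ or $X$ unless stated, and we omit both from the notation for solution sets. Inequalities between vectors, strict or not, are componentwise. We write $\min y$ and $\max y$ for the smallest and largest components of $y\in\mathbb R^m$. The set of weak Pareto optimal solutions is then

$$\mathcal S_w=\{x_0\in X:\ \max\,(f(x)-f(x_0))\ge0\ \text{ for all }x\in X\}.$$

Geoffrion [1] singled out the Pareto optimal solutions with bounded ratios of gain to loss. An approximate version of his notion appears in Liu [2], and a version with a preset bound in Shukla, Dutta and Deb [3]. Shukla, Dutta, Deb and Kesarwani [4] combined the two. We restate their Definitions 1.3 and 1.4.

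**Definition 1.1.** *Let $M>0$ and $\eta\in\mathbb R^m_+$. A point $x_0\in X$ is a Geoffrion $(M,\eta)$-proper solution if, for every $x\in X$, the vector $y=f(x)-f(x_0)+\eta$ has these properties:*

*(a) $y\notin-\mathbb R^m_+\setminus\{0\}$;*

*(b) for every $i$ with $y_i<0$ there is a $j$ with $y_j>0$ and $-y_i/y_j\le M$.*

*These points form the set $\mathcal G_{M,\eta}$. The set of Geoffrion $\eta$-proper solutions is $\mathcal G_\eta=\bigcup_{M>0}\mathcal G_{M,\eta}$, and we put $\mathcal G=\mathcal G_0$.*

Condition (a) is $\eta$-Pareto optimality and (b) is the trade-off bound. For errors $\eta=\tau\epsilon$ with $\tau\to0^+$, two questions are studied in [4]:

*Q1. Is every limit of approximate solutions an exact solution?*

*Q2. Is the intersection of the approximate solution sets the exact solution set?*

The main result of [4] is that both answers are positive when $M$ is preset. Theorem 3.7 there settles Q2 with no assumptions, and Theorem 3.3 settles Q1 for closed $X$ and continuous $f$. Theorem 3.5 describes what goes wrong when $M$ is left free. We prove all three in full, without using any earlier result.

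The proofs in [4] first characterize proper solutions by the inconsistency of $m$ systems, each with $m$ strict inequalities. They then perturb these systems to get one inclusion, and pass to limits in an auxiliary closed cone to get the other. The later paper [5] uses the same characterization, and we know of no other proof of these theorems. We replace the systems by one inequality. Both inclusions then come from a single fact: a continuous nondecreasing function equals the infimum of its values to the right.

The ingredients of this inequality are known. Weidner [6, Lemma 5 and Proposition 6] describes exact Geoffrion proper optimality by a union of open cones and proves a monotonicity property of that union. Braun and Shukla [7] study cone decompositions for a fixed bound, under the name $M$-domination. Measuring a trade-off by the largest gain over the largest loss appears in the work of Shukla, Braun and Schmeck on knees [8]. A weighted mean of the smallest and largest outcome is the decision criterion of Hurwicz [9]. We therefore claim no novelty for the reformulation itself. Our contribution is the proof it gives of the convergence theorems, together with a sharp form of [4, Theorem 3.5].

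Section 2 derives the inequality, Section 3 proves the three theorems, and Section 4 comments on the argument.

## 2. Characterization by one inequality

For $M\ge0$ and $y\in\mathbb R^m$, let

$$h_M(y)=\frac{\min y+M\max y}{1+M}.$$

This is a weighted mean of $\min y$ and $\max y$, in which the weight of $\max y$ grows with $M$. Hence *$h_M(y)$ is continuous in $(M,y)$, and nondecreasing in $M$ and in each component of $y$.*

**Proposition 2.1.** *Let $M>0$, $\eta\in\mathbb R^m_+$ and $x_0\in X$. Then*

$$x_0\in\mathcal G_{M,\eta}\iff h_M\big(f(x)-f(x_0)+\eta\big)\ge0\quad\text{for all }x\in X.\tag{1}$$

*Proof.* We show that a vector $y$ satisfies (a) and (b) if and only if $-\min y\le M\max y$. If $\min y\ge0$, all three conditions hold. So let $\min y<0$.

Applying (b) to a smallest component gives $-\min y\le My_j\le M\max y$.

Conversely, suppose $-\min y\le M\max y$, and let $y_j$ be a largest component. Then $y_j>0$, which gives (a). Also $-y_i\le-\min y\le My_j$ for every $i$, which gives (b). □

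## 3. Convergence properties

Fix $\hat M>0$ and $\epsilon\in\mathbb R^m_+$. The standing assumption $\epsilon>0$ of [4, Section 3] is needed only where indicated. We begin with Q1.

**Theorem 3.1** ([4, Theorem 3.3]). *Suppose that $X$ is closed and $f$ is continuous. If points $u^\tau\in\mathcal G_{\hat M,\tau\epsilon}$ converge to $u$ as $\tau\to0^+$, then $u\in\mathcal G_{\hat M,0}$.*

*Proof.* Since $X$ is closed, $u\in X$. For each $x\in X$, continuity and (1) give

$$h_{\hat M}\big(f(x)-f(u)\big)=\lim_{\tau\to0^+}h_{\hat M}\big(f(x)-f(u^\tau)+\tau\epsilon\big)\ge0.$$

By (1), $u\in\mathcal G_{\hat M,0}$. □

For Q2 we first leave the bound free. The answer depends on the condition

$$h_N\circ f\ \text{ is bounded below on }X\text{ for some }N\ge0.\tag{B}$$

The next theorem contains [4, Theorem 3.5], where $f$ itself is assumed bounded below in order to obtain (3). The results for a preset bound do not depend on it.

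**Theorem 3.2.** *We always have*

$$\mathcal G\subseteq\bigcap_{\tau>0}\mathcal G_{\tau\epsilon}\subseteq\mathcal S_w.\tag{2}$$

*If $\epsilon>0$ and (B) holds, then*

$$\bigcap_{\tau>0}\mathcal G_{\tau\epsilon}=\mathcal S_w.\tag{3}$$

*Condition (B) holds if $f$ is bounded below on $X$. It also holds if $\mathcal G_\eta\ne\emptyset$ for some $\eta\in\mathbb R^m_+$. In particular, (B) is necessary for (3) when $\mathcal S_w\neq\emptyset$.*

*Proof.* The first inclusion in (2) follows from (1) and monotonicity. If $x_0$ lies in the intersection, then (1) and $h_M(y)\le\max y$ give $\max\,(f(x)-f(x_0)+\tau\epsilon)\ge0$ for all $x\in X$ and $\tau>0$. Letting $\tau\to0^+$ shows that $x_0\in\mathcal S_w$.

Adding a fixed vector $c$ to $y$ changes $h_N(y)$ by at most $\|c\|_\infty$. So (B) is unaffected by adding a constant vector to $f$.

Now assume (B) and $\epsilon>0$. Fix $x_0\in\mathcal S_w$ and $\tau>0$, and put $\delta=\tau\min\epsilon>0$. There is a $K>0$ such that, for all $x\in X$, the vector $y=f(x)-f(x_0)+\tau\epsilon$ satisfies

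$$\min y+N\max y\ge-K\qquad\text{and}\qquad\max y\ge\delta.$$

The first inequality comes from (B) and the second from $x_0\in\mathcal S_w$. Adding $K/\delta$ times the second to the first gives $h_{N+K/\delta}(y)\ge0$. Thus $x_0\in\mathcal G_{\tau\epsilon}$ by (1), which proves (3).

If $f$ is bounded below, (B) holds with $N=0$. If $\hat x\in\mathcal G_{N,\eta}$, then (1) gives (B) for $f-f(\hat x)+\eta$, and hence for $f$. Finally, (3) and $\mathcal S_w\neq\emptyset$ imply $\mathcal G_\epsilon\ne\emptyset$, and hence (B). □

*Remark 1.* For $\epsilon>0$, one Geoffrion proper solution is therefore enough to force (3). This contains [4, Proposition 3.6] and removes its two hypotheses, that $m=2$ and that $f(X)$ is $\mathbb R^m_+$-closed.

We now prove the main theorem, which answers Q2 for a preset bound.

**Theorem 3.3** ([4, Theorem 3.7]). *For arbitrary $f$ and $X$,*

$$\text{I.}\qquad\mathcal G_{\hat M,0}=\bigcap_{\tau>0}\mathcal G_{\hat M,\tau\epsilon}=\bigcap_{M>\hat M}\mathcal G_{M,0}=\bigcap_{M>\hat M}\ \bigcap_{\tau>0}\mathcal G_{M,\tau\epsilon},$$

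$$\text{II.}\qquad\mathcal G_{\hat M,0}=\bigcup_{0<M\le\hat M}\ \bigcap_{\tau>0}\mathcal G_{M,\tau\epsilon}=\bigcap_{\tau>0}\ \bigcup_{0<M\le\hat M}\mathcal G_{M,\tau\epsilon}.$$

*Proof.* Part I. Fix $x_0\in X$. For each $x\in X$, the function $g_x(M,\tau)=h_M(f(x)-f(x_0)+\tau\epsilon)$ is continuous and nondecreasing in both variables. Hence

$$g_x(\hat M,0)=\inf_{\tau>0}g_x(\hat M,\tau)=\inf_{M>\hat M}g_x(M,0)=\inf_{M>\hat M,\ \tau>0}g_x(M,\tau).$$

By (1), $x_0$ belongs to any one of the four sets in I exactly when the corresponding one of these four equal numbers is nonnegative for every $x\in X$.

Part II. The sets $\mathcal G_{M,\tau\epsilon}$ grow with $M$, so each union equals its term with $M=\hat M$. Both expressions thus reduce to $\bigcap_{\tau>0}\mathcal G_{\hat M,\tau\epsilon}$, which is $\mathcal G_{\hat M,0}$ by Part I. □

The first example below shows why the bound must be preset. The second shows that (3) can fail.

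**Example 3.1.** Let $X=[0,1]$, $f(x)=(0,x)$ and $\epsilon=(1,1)$. By (1), the point $x_0=1$ lies in $\mathcal G_{M,\tau\epsilon}$ exactly when $M\ge1/\tau-1$. So it lies in every $\mathcal G_{\tau\epsilon}$ with $\tau>0$, although it is not Pareto optimal. Any fixed bound excludes it for small $\tau$.

**Example 3.2.** Let $X=\mathbb R$ and $f(x)=(x,-x^3)$, so that $\mathcal S_w=\mathbb R$. For every $N\ge0$ and $x>0$ we have $(1+N)h_N(f(x))=Nx-x^3$, which is unbounded below. Thus (B) fails, and every $\mathcal G_\eta$ is empty by Theorem 3.2.

## 4. Concluding remarks

Definition 1.1 involves strict inequalities, a quotient and a choice of index, so its behaviour under limits is not apparent. Proposition 2.1 removes all three and also absorbs the Pareto requirement. Each convergence theorem then has a one-step reason:

1. Theorem 3.1 is the continuity of $h_M(y)$.
2. Theorem 3.3 is its continuity together with its monotonicity.
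3. Equality (3) holds because a positive error keeps $\max y$ away from zero at a weak Pareto solution, so a large $M$ outweighs any bounded deficit.
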